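# A SHORT ANALYSIS OF A FULL-NEWTON STEP INFEASIBLE INTERIOR-POINT METHOD FOR LINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the iteration bound for the infeasible interior-point method of Zhang, Bai, Xu and Jin (Pac. J. Optim. 10(3):631–647, 2014). We keep their algorithm, their parameters, and their assumption that the starting point dominates some primal-dual optimal solution. The proof consists of two lemmas and an induction. It shows that the feasibility step never leaves the prescribed neighborhood of the central path, so that no centering step is ever executed. As a consequence, the factor $16\sqrt2\,n$ in their iteration bound can be replaced by $4\sqrt2\,n$, up to rounding.

**Key words:** *linear optimization, infeasible interior-point method, full-Newton step, complexity analysis*

**Mathematics Subject Classification:** *90C05, 90C51*

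## 1 Introduction

Let $A\in R^{m\times n}$ have rank $m$, and let $b\in R^m$, $c\in R^n$. We study the primal-dual pair of linear optimization (LO) problems

$$(P)\qquad \min\{c^Tx:\ Ax=b,\ x\ge0\},$$

$$(D)\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.$$

An infeasible interior-point method (IIPM) keeps $x$ and $s$ positive while driving both $x^Ts$ and the residuals of the equality constraints to zero. Early convergence and complexity results are in [5, 7], and [10, Chapter 6] gives a textbook account.

Roos [8] introduced an IIPM that needs no line search. Each of its main iterations makes a feasibility step, which shrinks the residuals, and then up to three centering steps. Zhang, Bai, Xu and Jin [11] changed the target of the feasibility step and used Darvay's direction [1] for centering. Their method starts at $x=s=\xi e$, $y=0$. Their main result [11, Theorem 4.11] says that if $\|x^*+s^*\|_\infty\le\xi$ for some optimal solution $(x^*,y^*,s^*)$, then an $\epsilon$-solution is found within

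$$16\sqrt2\,n\log\frac{M}{\epsilon}\tag{1.1}$$

Newton steps. Here $M$ is the largest of $n\xi^2$ and the norms of the two initial residuals.

The closest earlier simplification is due to Roos [9]. He gave a variant of his method with no centering steps and with the factor $8n$ in the bound. Kheirfam obtained such one-step methods for other problem classes and directions [2, 3, 4]. Like [11], the analyses in [9, 4] control the step through the intersection point $q$ of two affine spaces, and then estimate $\|q\|$ in terms of the size of the iterates. In [9], an additional lemma on the proximity after the step is what makes centering unnecessary.

Our proof is based on two observations.

1. If the search directions are shifted by suitable vectors, built from the midpoint between the iterate and a standard reference point, they become orthogonal. The triangle inequality then bounds the difference of the scaled directions. The point $q$ is not needed, and the term caused by infeasibility is half as large as before.
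2. With this bound, crude estimates already show that the method of [11], with its own parameters, never calls a centering step. Neither a convergence theory for centering nor a refined proximity lemma is needed.

Under the hypothesis of [11] we thus obtain the bound $\lceil4\sqrt2\,n\log(M/\epsilon)\rceil$ for the unchanged algorithm. The only fact taken from LO theory is that optimal solutions are complementary.

Several ingredients are known. The reference point and its orthogonality relation belong to the classical analysis of IIPMs [5, 7, 10]; see also [11, Lemma 4.8]. Shifting the directions to make them orthogonal is also classical [7, 10], with multiples of $\xi e-x^*$ and $\xi e-s^*$ as the shifts. A recent instance is [6, Lemma 4.6]. Working with the sum and the difference of the scaled directions follows [1, 4], and the passage from $\|e-v^2\|$ to $\|e-v\|$ is as in [1]. What we have not found in earlier work is the midpoint shift, and the conclusion it yields for the parameters of [11].

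Section 2 sets up the perturbed problems, and Section 3 states the algorithm. The whole proof is in Section 4. Section 5 has some closing comments.

Throughout, $e$ is the all-one vector, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the maximum norm, and $v_{\min}$ is the least entry of $v$. Products, quotients, square roots, absolute values and inequalities of vectors are taken entrywise. Logarithms are natural.

## 2 Preliminaries

### 2.1 The perturbed problems

We assume that $(P)$ and $(D)$ have optimal solutions $x^*$ and $(y^*,s^*)$, and that $\xi>0$ satisfies

$$\|x^*+s^*\|_\infty\le\xi.\tag{2.1}$$

By LO duality, $x^*s^*=0$. The starting point is $(\xi e,0,\xi e)$, and we put

$$r_b^0=b-\xi Ae,\qquad r_c^0=c-\xi e,\qquad M=\max\{n\xi^2,\ \|r_b^0\|,\ \|r_c^0\|\}.$$

For $0<\nu\le1$, the perturbed problems $(P_\nu)$ and $(D_\nu)$ arise from $(P)$ and $(D)$ on replacing $b$ by $b-\nu r_b^0$ and $c$ by $c-\nu r_c^0$. Their equality constraints are

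$$Ax=b-\nu r_b^0,\qquad A^Ty+s=c-\nu r_c^0.\tag{2.2}$$

We call $(x,y,s)$ *$\nu$-feasible* if it satisfies (2.2) and $x,s>0$. The starting point is $1$-feasible. A triple with $x,s\ge0$ is an *$\epsilon$-solution* if

$$E(x,y,s):=\max\{x^Ts,\ \|b-Ax\|,\ \|c-A^Ty-s\|\}\le\epsilon.$$

### 2.2 The proximity measure

The barrier parameter is always $\mu=\nu\xi^2$. The deviation of a $\nu$-feasible triple from the centrality condition $xs=\mu e$ is measured by

$$\sigma(x,s;\mu)=\sigma(v)=\|e-v\|,\qquad v=\sqrt{\frac{xs}{\mu}}.$$

This quantity is zero at the starting point.

## 3 The Full-Newton Step IIPM

### 3.1 The feasibility step and the centering step

At a $\nu$-feasible triple, the feasibility direction of [11] is the solution of

$$\begin{aligned}A\Delta x&=\theta\nu r_b^0,\\ A^T\Delta y+\Delta s&=\theta\nu r_c^0,\\ s\Delta x+x\Delta s&=(1-\theta)\mu v-xs.\end{aligned}\tag{3.1}$$

The solution exists and is unique, because eliminating $\Delta x$ and $\Delta s$ leaves a system with the positive definite matrix $A\,\mathrm{diag}(x/s)A^T$. The new triple

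$$(x^f,y^f,s^f)=(x+\Delta x,\ y+\Delta y,\ s+\Delta s)$$

satisfies (2.2) with $\nu^+=(1-\theta)\nu$ in place of $\nu$. We write $\mu^+=(1-\theta)\mu$.

The centering direction solves the same system with the right-hand sides $0$, $0$ and $2(\mu v-xs)$. We shall use none of its properties.

### 3.2 The algorithm

The parameters are those fixed in [11, (4.15) and (4.20)]:

$$\tau=\frac18,\qquad \theta=\frac1{4\sqrt2\,n}.\tag{3.2}$$

**The IIPM of [11].** Given $\epsilon>0$, set $(x,y,s):=(\xi e,0,\xi e)$, $\mu:=\xi^2$ and $\nu:=1$. While $E(x,y,s)\ge\epsilon$, repeat the following.

1. Solve (3.1) and set $(x,y,s):=(x^f,y^f,s^f)$.
2. Set $\mu:=(1-\theta)\mu$ and $\nu:=(1-\theta)\nu$.
3. While $\sigma(x,s;\mu)>\tau$, take a full centering step.

## 4 Analysis of the IIPM

### 4.1 The scaled feasibility step

Let $(x,y,s)$ be $\nu$-feasible, and put $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$. Since $xs=\mu v^2$, the last equation of (3.1) becomes

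$$d_x+d_s=(1-\theta)e-v.\tag{4.1}$$

Consequently

$$x^f=\frac xv(v+d_x),\qquad s^f=\frac sv(v+d_s),\qquad \frac{x^fs^f}{\mu}=(v+d_x)(v+d_s)=(1-\theta)v+d_xd_s.\tag{4.2}$$

We need to show that $d_xd_s$ is small. The sum of $d_x$ and $d_s$ is given by (4.1), so it suffices to bound their difference.

### 4.2 An upper bound for $\|d_x-d_s\|$

**Lemma 4.1.** *Assume (2.1). For every $\nu$-feasible triple and every $\theta\in(0,1)$,*

$$\|d_x-d_s\|\le\sigma(v)+\theta\,\frac{n+\|v\|^2}{v_{\min}}.$$

*Proof.* The reference point

$$(\bar x,\bar y,\bar s)=(1-\nu)(x^*,y^*,s^*)+\nu(\xi e,0,\xi e)$$

satisfies (2.2). From (2.1) and $x^*s^*=0$ we get

$$0\le x^*\le\bar x,\qquad 0\le s^*\le\bar s,\qquad \bar x\bar s=\nu\xi\big((1-\nu)(x^*+s^*)+\nu\xi e\big)\le\mu e.\tag{4.3}$$

As $x-\bar x$ lies in the null space of $A$ and $s-\bar s$ in its row space, $(x-\bar x)^T(s-\bar s)=0$. The nonnegative vector $h=v(\bar x/x+\bar s/s)$ therefore satisfies

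$$v_{\min}\|h\|\le v^Th=\frac{s^T\bar x+x^T\bar s}{\mu}=\frac{\bar x^T\bar s+x^Ts}{\mu}\le n+\|v\|^2.\tag{4.4}$$

The midpoint of $(x,y,s)$ and $(\bar x,\bar y,\bar s)$ also satisfies (2.2), whereas $(x^*,y^*,s^*)$ satisfies it with $\nu=0$. Hence, by the first two equations of (3.1), the vectors

$$u=\Delta x+\theta\Big(\frac{x+\bar x}2-x^*\Big),\qquad w=\Delta s+\theta\Big(\frac{s+\bar s}2-s^*\Big)$$

lie in the null space and the row space of $A$, respectively. With $g_x=v(\bar x-2x^*)/x$ and $g_s=v(\bar s-2s^*)/s$, their scaled versions are

$$\frac{vu}{x}=d_x+\frac\theta2(v+g_x),\qquad \frac{vw}{s}=d_s+\frac\theta2(v+g_s).$$

These two vectors have inner product $u^Tw/\mu=0$, so their difference and their sum have the same norm. By (4.1), this says

$$\Big\|d_x-d_s+\frac\theta2(g_x-g_s)\Big\|=\Big\|(1-\theta)(e-v)+\frac\theta2(g_x+g_s)\Big\|.$$

By (4.3), $|\bar x-2x^*|\le\bar x$ and $|\bar s-2s^*|\le\bar s$, whence $|g_x\pm g_s|\le h$. The triangle inequality gives $\|d_x-d_s\|\le\sigma(v)+\theta\|h\|$, and (4.4) finishes the proof. □

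**Remark 4.2.** For comparison, put $Q=\theta(n+\|v\|^2)/v_{\min}$. The argument through the point $q$ gives $\|d_x\|^2+\|d_s\|^2\le Q^2+(Q+\|d_x+d_s\|)^2$; see [9] or [4, (20) and (21)]. By the parallelogram law, this is the bound $\|d_x-d_s\|\le\|d_x+d_s\|+2Q$. Lemma 4.1 gives $\sigma(v)+Q$ instead.

### 4.3 The proximity after the feasibility step

**Lemma 4.3.** *Assume (2.1) and (3.2). If $(x,y,s)$ is $\nu$-feasible and $\sigma(x,s;\mu)\le\frac18$, then $(x^f,y^f,s^f)$ is $\nu^+$-feasible and $\sigma(x^f,s^f;\mu^+)\le\frac18$.*

*Proof.* We have $\frac78e\le v\le\frac98e$ and $\theta\le\theta\sqrt n\le\theta n<0.177$. Thus (4.1) and Lemma 4.1 give

$$\|d_x+d_s\|\le\frac18+\theta\sqrt n<\frac13,\qquad \|d_x-d_s\|\le\frac18+\frac{145}{56}\,\theta n<\frac7{12}.$$

Since $4d_xd_s=(d_x+d_s)^2-(d_x-d_s)^2$ is a difference of two nonnegative vectors,

$$16\|d_xd_s\|^2\le\|d_x+d_s\|^4+\|d_x-d_s\|^4<\frac{4^4+7^4}{12^4}<0.36^2.$$

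So $\|d_xd_s\|<0.09$, and (4.2) yields

$$\Big\|e-\frac{x^fs^f}{\mu^+}\Big\|=\Big\|e-v-\frac{d_xd_s}{1-\theta}\Big\|\le\frac18+\frac{0.09}{0.823}<\frac{15}{64}.\tag{4.5}$$

In particular, $x^fs^f/\mu^+\ge\frac{49}{64}e$. Hence $v+d_x$ and $v+d_s$ have a positive product. Their sum $v+(1-\theta)e$ is positive too, so both vectors are positive, and $x^f,s^f>0$ by (4.2). Finally, $v^f=\sqrt{x^fs^f/\mu^+}\ge\frac78e$, so (4.5) gives

$$\|e-v^f\|=\Big\|\frac{e-(v^f)^2}{e+v^f}\Big\|\le\frac{15/64}{15/8}=\frac18.\qquad\square$$

### 4.4 The iteration bound

**Theorem 4.4.** *Suppose that $(P)$ and $(D)$ have optimal solutions $x^*$ and $(y^*,s^*)$ with $\|x^*+s^*\|_\infty\le\xi$, and let $0<\epsilon<M$. Then the algorithm of Section 3.2 is well defined, executes no centering step, and stops at an $\epsilon$-solution after at most*

$$\left\lceil 4\sqrt2\,n\log\frac{\max\{n\xi^2,\ \|r_b^0\|,\ \|r_c^0\|\}}{\epsilon}\right\rceil$$

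*Newton steps.*

*Proof.* By Lemma 4.3 and induction, the iterate after $k$ feasibility steps is $(1-\theta)^k$-feasible and has proximity at most $\tau$. So the centering loop is never entered.

Let $\rho=1-\theta/2$, so that $1-\theta\le\rho^2<\exp(-\theta)$. We claim that $\sqrt{xs}\le\rho^k\xi e$ after $k$ steps. This holds for $k=0$. Suppose it holds for $k$. Apply the arithmetic-geometric mean inequality to the product in (4.2), and use (4.1) and $\sqrt\mu\le\rho^k\xi$. This gives

$$\sqrt{x^fs^f}\le\frac{\sqrt\mu}{2}\,(2v+d_x+d_s)=\frac{\sqrt{xs}+(1-\theta)\sqrt\mu\,e}{2}\le\rho^{k+1}\xi e,$$

which proves the claim.

Thus after $k\ge1$ steps we have $x^Ts\le\rho^{2k}n\xi^2$, and the residuals are $(1-\theta)^kr_b^0$ and $(1-\theta)^kr_c^0$. Hence

$$E(x,y,s)\le\rho^{2k}M<\exp(-k\theta)\,M.$$

The right-hand side is at most $\epsilon$ once $k\ge\theta^{-1}\log(M/\epsilon)$. □

**Remark 4.5.** Theorem 4.4 contains [11, Theorem 4.11] for every $n\ge1$. Put $t=4\sqrt2\,n\log(M/\epsilon)$, so that (1.1) equals $4t$. If $4t\ge1$, then $\lceil t\rceil\le4t$. If $0<4t<1$, the starting point is not an $\epsilon$-solution, so (1.1) must be read as rounded up, and the algorithm takes exactly one step. If $\epsilon\ge M$, the starting point is already an $\epsilon$-solution.

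## 5 Conclusions

Under assumption (2.1), the complexity theorem of [11] follows from one estimate for the difference of the scaled directions. With the parameters (3.2), that estimate makes the neighborhood $\sigma\le1/8$ invariant under the feasibility step. The method therefore solves one linear system per main iteration rather than up to four. The order $O(n\log(M/\epsilon))$ of the bound is unchanged.

We have not examined whether the midpoint shift also shortens the analysis of other feasibility directions, or of IIPMs for complementarity and conic problems.
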